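# Finite-sample optimality of adaptive importance sampling via minimization of estimators of mean square and inefficiency constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameter of an importance sampling (IS) change of measure can be chosen by minimizing an estimator of the variance. Badowski introduced estimators of mean square and of inefficiency constant whose minimization eventually finds a zero-variance parameter exactly, provided that one exists. We prove finite-sample bounds which need no such parameter.

For $l$ parameters and $n$ samples, minimizing his mean square estimator gives the lowest variance in the family up to a relative error of order $l/n$. The constants depend only on a moment and regularity bound, and not on $l$ or on how small that variance is. The result covers nonconvex estimators, gradient-based stopping criteria, and unbounded stopping times. We prove a similar bound for the inefficiency constant.

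Near zero variance, we show that the error of the cross-entropy method is, to first order and sample by sample, twice that of the classical mean square method. In an explicit family we prove that the minimax relative error over all adaptive methods is $(1+o(1))\,l/n$, and that Badowski's estimator attains it.

## 1. Introduction

Let $\alpha=\mathbb E_{\mathbb Q_1}(Z)$ be an expectation to be computed by the Monte Carlo method. In parametric IS one simulates under a distribution $\mathbb Q(b)$, $b\in A\subset\mathbb R^l$, and averages replicates of $ZL(b)$, where $L(b)=d\mathbb Q_1/d\mathbb Q(b)$. The quality of $b$ is measured by the variance $\mathrm{var}(b)$ of a replicate. If the cost of a replicate depends on $b$, it is measured by the inefficiency constant $\mathrm{ic}(b)$, the product of the variance and the mean cost.

The classical adaptive methods minimize a sample average which estimates the mean square or the cross-entropy [19, 20]. These two criteria are compared in [6]. Strong convergence and central limit theorems for the first method were proved in [9] for normal vectors and in [2] for jump processes.

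Badowski [3] extended this theory to exponential changes of measure and to Gaussian sequences with bounded stopping times. He also introduced estimators of mean square and inefficiency constant, which we call the *new* estimators. His main comparison assumes that a zero-variance parameter exists. In that case the exact minimization results of the new estimators are a.s. eventually equal to this parameter [3, Section 7.11]. The classical methods converge at the rate $n^{-1/2}$, with asymptotic covariance matrices in the ratio four to one [3, Section 8.9].

An exact zero-variance parameter is exceptional. In [3, Section 10.4] it is argued heuristically that the same picture should persist when the lowest variance is merely small. The limit theorems for a fixed problem do not decide this, since they do not say how the required sample size depends on that variance or on $l$.

Several later or related works give bounds of a different kind.

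- The guarantees for stochastic convex programming [21] and empirical variance minimization [4] have additive remainders, which need not be small compared with a small optimal variance.
- The parametric oracle result of [7] is asymptotic and assumes a correctly specified regression model. The bounds of [1] are in terms of the integrated errors of a density estimate.
- Sampling noise which vanishes at a perfect fit is exploited in [11, 16, 18, 22]. In particular, [22] recovers a member of an exponential family from $l+1$ points, and [10] gives variational inference bounds with a misspecification term. These works assume a perfect fit or optimize criteria other than the IS variance.

Our main result, Theorem 10, concerns a minimization result $\hat b$ of the new mean square estimator and a minimum point $b^*$ of the variance. It states that
$$
\mathbb E\min\Big\{1,\ \frac{\mathrm{var}(\hat b)}{\mathrm{var}(b^*)}-1\Big\}\le(\kappa+\eta)\frac ln\qquad\text{for } n\ge Nl .
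$$
Here $\eta>0$ is arbitrary and $\kappa$ is the exact asymptotic constant. Both $N$ and $\kappa$ are bounded independently of $l$ and of $\mathrm{var}(b^*)$. Exact recovery is the limiting case of the underlying estimate, Theorem 9.

We also prove three further results.

- Theorem 12 gives a relative bound for the inefficiency constant. For stopped sequences, [3, Section 7.9] obtains in general only convergence to a set of critical points.
- Theorem 13 extends the factor four to small positive variances and growing dimension.
- Theorem 14 shows that the rate $l/n$ is optimal, and so is the constant as the relative variance tends to zero.

To our knowledge these are the first such relative bounds for the IS variance over a nonlinear family. The rate $l/n$ itself is familiar from linear least squares [15].

The new estimators are products of sample averages, and for stopped sequences they need not be convex. They are therefore outside the finite-sample theory of convex losses [17]. When $n$ is proportional to $l$, they need not be uniformly close to their limits on any fixed ball either, so uniform approximation as in [14] is unavailable. We bound only their radial derivatives, and only from below. Controlling stationary points by such an inequality is an idea from [13], and one-sided estimates by truncation follow the small-ball method [23]. The use of two minimization phases comes from [3].

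## 2. The minimized functions and their estimators

### 2.1. Definitions

Let $Z$ be $\mathbb Q_1$-integrable and not a.s. zero, and let $A\subset\mathbb R^l$ be open and convex. Each $\mathbb Q(b)$ is equivalent to $\mathbb Q_1$, with $L(b)>0$. We assume that $\ell(b)=\ln L(b)$ is convex and twice continuously differentiable in $b$ at each sample point. For a cost variable $C\ge0$, put
$$
\mathrm{msq}(b)=\mathbb E_{\mathbb Q_1}(Z^2L(b)),\quad \mathrm{var}=\mathrm{msq}-\alpha^2,\quad c(b)=\mathbb E_{\mathbb Q(b)}(C),\quad \mathrm{ic}=c\cdot\mathrm{var}.
$$

We draw $\omega_1,\dots,\omega_n$ independently from a distribution $\mathbb Q'\sim\mathbb Q_1$, with $L'=d\mathbb Q_1/d\mathbb Q'$. We write $Y_i=Y(\omega_i)$ and $\overline{(Y)}_n=n^{-1}\sum_iY_i$. The symbols $\mathbb P$ and $\mathbb E$ refer to this sample. The classical estimators are
$$
\widehat{\mathrm{ce}}_n(b)=\overline{(ZL'\ln L(b))}_n,\qquad \widehat{\mathrm{msq}}_n(b)=\overline{(Z^2L'L(b))}_n .
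$$
The new estimators [3, Section 4.2] are
$$
\widehat{\mathrm{msq2}}_n(b)=\widehat{\mathrm{msq}}_n(b)\,\overline{(L'/L(b))}_n,
$$
$$
\widehat{\mathrm{ic}}_n(b)=\frac n{n-1}\,\overline{(CL'/L(b))}_n\Big(\widehat{\mathrm{msq2}}_n(b)-\overline{(ZL')}_n^{\,2}\Big).
$$

### 2.2. Conditions

Fix a reference point $a\in A$ with $\mathrm{msq}(a)<\infty$. Let $P=\mathbb Q(a)$. We write $PY$ for the expectation and $\|Y\|_k$ for the $L^k$ norm under $P$. Define
$$
\rho=\frac{L'}{L(a)}=\frac{dP}{d\mathbb Q'},\qquad W=\frac{ZL(a)}{\sqrt{\mathrm{msq}(a)}},\qquad w=1+W^2,\qquad D=W-PW,
$$
$$
S=\nabla\ell(a),\qquad J=\nabla^2\ell(a),\qquad g=P[W^2S],\qquad H=P[W^2(SS^T+J)].
$$
Then $PW^2=1$, and $\epsilon^2:=PD^2=\mathrm{var}(a)/\mathrm{msq}(a)$. For matrices, $\|\cdot\|$ is the operator norm, and $|x|_H^2=x^THx$. Fix $K\ge1$, and put $q=1+1/K$ and $p=2+1/(2K)$.

**Condition 1.**

1. The closed ball of radius $1/K$ about $a$ lies in $A$. There is a random variable $\Gamma\ge1$ with $Pe^{\Gamma/K}\le K$ and $\|J\|\le\Gamma$, such that $\|\nabla^2\ell(a+h)-J\|\le\Gamma|h|$ for $|h|\le1/K$.
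2. $\|(1+\rho)w^2\|_q\le K$.
3. $H\succeq I_l/K$.

**Condition 2.** $P[\rho(D^2+D^4)(l+|S|^2)]\le Kl\epsilon^2$.

**Condition 3.** We have $0<c(a)<\infty$, and $U=C/c(a)$ satisfies $Pe^{U/K}\le K$.

**Remark 4.** In the exponential change of measure (ECM) setting, $\ell(b)=\Psi(b)-b\cdot X$ for a random vector $X$ with cumulant generating function $\Psi$. Here $\Gamma$ can be taken constant. For a shift of a standard normal vector, $\Gamma=1$ in every dimension.

For linearly tilted Gaussian stopped sequences (the LETGS setting of [3]),
$$
\ell(b)=\sum_{k<\tau}\Big(\tfrac12|\Lambda_kb|^2-(\Lambda_kb)\cdot Y_{k+1}\Big).
$$
The $Y_k$ are independent standard normal vectors under $\mathbb Q_1$, the matrices $\Lambda_k$ are adapted, and $\tau$ is a stopping time, a.s. finite under all the distributions considered. One can take $\Gamma=\max\{1,\|\sum_{k<\tau}\Lambda_k^T\Lambda_k\|\}$. Thus, for bounded $\Lambda_k$, point 1 needs only an exponential moment of $\tau$.

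Point 2 asks for slightly more than four moments of the IS estimator. Point 3 says that $\mathrm{msq}$ has a nondegenerate Hessian at $a$.

Condition 2 is a kurtosis bound on the IS error, and it is trivial when $\epsilon=0$. After enlarging $K$, it holds if $\rho$, $W$ and $|S|^2/l$ are bounded. By Lemma 5 and Hölder's inequality, it also holds if $\|\rho(D^2+D^4)\|_q\le K\epsilon^2$.

## 3. Some properties of the minimized functions and their estimators

In this section Condition 1 holds and $n\ge l$. Here and in Section 4, the constants in $\lesssim$ and $O(\cdot)$ depend only on $K$. So does the sufficiently small radius $r_0\in(0,1/K]$. We write $t=|h|$ and $\lambda=l/n$.

Put $P_nY=\overline{(\rho Y)}_n$, so that $\mathbb EP_nY=PY$. With $u_h=\ell(a+h)-\ell(a)$, define
$$
G_n(h)=P_n[W^2e^{u_h}],\qquad F_n(h)=G_n(h)\,P_n[e^{-u_h}].
$$
These are $\widehat{\mathrm{msq}}_n(a+h)$ and $\widehat{\mathrm{msq2}}_n(a+h)$ divided by $\mathrm{msq}(a)$.

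For $t\le1/K$, Taylor's formula gives $u_h=S\cdot h+R_h$ and $h\cdot\nabla\ell(a+h)=S\cdot h+R_h'$, where
$$
\begin{aligned}
&0\le R_h\le\Gamma t^2, &&|R_h-\tfrac12h^TJh|\le\Gamma t^3,\\
&|R_h'|\le2\Gamma t^2, &&|\nabla\ell(a+h)-S-Jh|\le\Gamma t^2 .
\end{aligned}\tag{1}
$$

### 3.1. Moment bounds

Define $m>2$ by $p/m=1-(p-1)/q$.

**Lemma 5.**

(a) For each unit vector $v$, $Pe^{|v\cdot S|/(2K)}\le2\sqrt K$. Hence all moments of $v\cdot S$ and $|S|/\sqrt l$ are bounded in terms of $K$ and their order.

(b) If $Y$ takes values in a Euclidean space and $|Y|\le wY_0$, then
$$
\mathbb E|\rho_1Y_1|^p\lesssim\|Y_0\|_m^p,\qquad \mathbb E|P_nY-PY|^p\lesssim n^{-p/2}\|Y_0\|_m^p .
$$

(c) If $\|V\|_2\lesssim1$ and $t\le r_0$, then
$$
P[Ve^{\pm u_h}]=P\big[V\big(1\pm S\cdot h+\tfrac12h^T(SS^T\pm J)h\big)\big]+O(t^3).
$$
In particular $PS=0$, $PJ=P[SS^T]$, $\|H\|\lesssim1$, and
$$
\mathrm{msq}(a+h)/\mathrm{msq}(a)=1+g\cdot h+\tfrac12|h|_H^2+O(t^3).\tag{2}
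$$

*Proof.* (a) We have $Pe^{-u_h}=1$, and (1) gives $e^{-S\cdot h/2}\le e^{-u_h/2}e^{\Gamma t^2/2}$. For $h=\pm v/K$, the Schwarz inequality yields $Pe^{-S\cdot h/2}\le\sqrt K$. Add the two bounds. For $|S|$, apply Minkowski's inequality to the sum of the squared coordinates.

(b) Since $w\ge1$ and $p\le2(p-1)$, Hölder's inequality gives
$$
\mathbb E|\rho_1Y_1|^p=P[\rho^{p-1}|Y|^p]\le P[(\rho w^2)^{p-1}Y_0^p]\le K^{p-1}\|Y_0\|_m^p .
$$
The second bound follows from the Marcinkiewicz–Zygmund inequality in Hilbert space. It states that, for i.i.d. vectors $X_i$ and $p\ge2$, the $p$th moment of $n^{-1}\sum_i(X_i-\mathbb EX_i)$ is at most $B_pn^{-p/2}\mathbb E|X_1|^p$, with $B_p$ depending only on $p$.

(c) Write $h=tv$. Use (1) and $|e^x-1-x-x^2/2|\le|x|^3e^{|x|}$. The remainder is at most a constant times
$$
t^3(|v\cdot S|+\Gamma)^3e^{t(|v\cdot S|+\Gamma)} .
$$
By (a), its $L^2$ norm is $O(t^3)$ for $t\le r_0$. The choice $V=1$, together with $Pe^{-u_h}=1$, gives the two identities. The choice $V=W^2$ gives (2). The bound on $H$ follows from (a) and the Schwarz inequality. ∎

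Let $\Xi=e^{\Gamma/(mK)}$, so that $\|\Xi\|_m\le K$ and $\Gamma^4\lesssim\Xi$. For $0<\delta\le1/2$, let $\mathcal E_\delta$ be the event that $|P_nY-PY|\le\delta$ for all
$$
Y\in\{V,\ VS,\ VJ,\ V\Xi\},\qquad V\in\{1,W,W^2\}.
$$
Matrices are measured here in the Frobenius norm. When Condition 3 is assumed, we add $Y=U$, $US$ and $U\Gamma$ to the list.

The Frobenius norm of $J$ is at most $\sqrt l\,\Gamma$. Lemma 5 and Markov's inequality therefore give
$$
\mathbb P(\mathcal E_\delta^c)\lesssim(\lambda/\delta^2)^{p/2}.\tag{3}
$$
On $\mathcal E_\delta$ all the listed averages are $O(1)$, in the operator norm in the case of matrices. For $VS$ this follows from $|P[VS]|=\sup_{|v|=1}P[V\,v\cdot S]$.

### 3.2. A lower bound on radial derivatives

**Lemma 6.** If $|R|,|R'|\le\beta$ and $0\le z\le|y|$, then
$$
(e^{y+R}-1)(y+R')\ge z^2-z^3/2-2z\beta-4\beta^2e^{2\beta}.
$$

*Proof.* Suppose that $|y|\ge\beta$. Then $y+R$ and $y+R'$ have the same sign, or vanish, and both have modulus at least $x=(z-\beta)_+$. The left side is thus at least
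$$
x(1-e^{-x})\ge x^2-x^3/2\ge z^2-2z\beta-z^3/2 .
$$
If $|y|<\beta$, the left side is at least $-4\beta^2e^{2\beta}$, while $z^2-2z\beta\le0$. ∎

**Theorem 7.** For each $\eta\in(0,1)$ there are $r\in(0,r_0]$ and $B<\infty$, depending only on $K$ and $\eta$, with the following property. With probability at least $1-B\lambda^{p/2}$, both $f=F_n$ and $f=G_n$ satisfy, for all $|h|\le r$,
$$
h\cdot\big(\nabla f(h)-\nabla f(0)\big)\ge|h|_H^2-\eta t^2,\tag{4}
$$
$$
f(h)\ge f(0)+h\cdot\nabla f(0)+\tfrac12\big(|h|_H^2-\eta t^2\big).\tag{5}
$$

*Proof.* Inequality (5) follows by integrating (4) along the segment from $0$ to $h$. We prove (4) in two steps.

*Step 1: truncated moments.* Let $M\ge1$ and $\chi=\mathbb 1(\rho w\le M)$. For a unit vector $v$, let $T_v$ be $v\cdot S$ truncated to $[-M,M]$. Take $V\in\{1,W^2\}$ and $k\in\{0,1,2\}$.

The event $\{\chi=0\}\cup\{|v\cdot S|>M\}$ has $P$-probability $O(1/M)$. Hölder's inequality with exponents $2,4,4$ gives
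$$
\big|P[V\chi T_v^k]-P[V(v\cdot S)^k]\big|\lesssim M^{-1/4}.
$$

Let $\Omega_n=\sup_{|v|=1}|(P_n-P)[V\chi T_v^k]|$ and $\mu_i=(\rho V\chi)_i\le M$. For $k=1,2$, the $i$th summand of $P_n[V\chi T_v^k]$ is a $2M$-Lipschitz function of $\mu_iS_i\cdot v$ which vanishes at zero.

By symmetrization, $\mathbb E\Omega_n$ is at most twice the expected supremum with independent random signs $s_i$ inserted. By the contraction inequality [12, Theorem 4.12], removing the Lipschitz functions costs at most twice their Lipschitz constant. Hence
$$
\mathbb E\Omega_n\le8M\,\mathbb E\Big|\frac1n\sum_is_i\mu_iS_i\Big|\le8M\Big(\frac{M\,P[w|S|^2]}n\Big)^{1/2}\lesssim M^{3/2}\sqrt\lambda .
$$
For $k=0$ we have $\mathbb E\Omega_n\le M/\sqrt n$.

Changing one sample point changes $\Omega_n$ by at most $2M^3/n$. The bounded differences inequality [5, Theorem 6.2] gives
$$
\mathbb P(\Omega_n>\mathbb E\Omega_n+\delta)\le e^{-n\delta^2/(2M^6)} .
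$$
Suppose that $\lambda$ is small enough in terms of $K$, $M$ and $\delta$. Then, outside an event of probability at most $6e^{-n\delta^2/(2M^6)}$, all six choices of $(V,k)$ satisfy
$$
\sup_{|v|=1}\big|P_n[V\chi T_v^k]-P[V(v\cdot S)^k]\big|\lesssim M^{-1/4}+\delta.\tag{6}
$$

*Step 2: the derivative.* Assume (6) and $\mathcal E_\delta$. Let $h=tv$ with $t\le r_0$. For a pair $(i,j)$, put
$$
y=(S_i-S_j)\cdot h,\qquad R=R_{h,i}-R_{h,j},\qquad R'=R'_{h,i}-R'_{h,j}.
$$
Since $F_n(h)=n^{-2}\sum_{i,j}\rho_i\rho_jW_i^2e^{y+R}$, we have
$$
h\cdot\big(\nabla F_n(h)-\nabla F_n(0)\big)=\frac1{n^2}\sum_{i,j}\rho_i\rho_jW_i^2\big[R'+(e^{y+R}-1)(y+R')\big].
$$
Apply Lemma 6 with $\beta=2(\Gamma_i+\Gamma_j)t^2$ and $z=t|T_{v,i}-T_{v,j}|\le\min\{|y|,2Mt\}$. If $8r_0^2\le1/(mK)$, then $e^{2\beta}\le(\Xi_i\Xi_j)^{1/2}$. Using also (1), we find that the bracket is at least
$$
t^2\big[v^T(J_i-J_j)v+\chi_i\chi_j(T_{v,i}-T_{v,j})^2\big]-O(M^3t^3)\,\Xi_i\Xi_j .
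$$

After expanding the square, every double sum is a product of two averages controlled by (6) or by $\mathcal E_\delta$. The total is therefore at least $t^2$ times
$$
v^T(P[W^2J]-PJ)v+P[W^2(v\cdot S)^2]+P[(v\cdot S)^2]-2(g\cdot v)\,P[v\cdot S]-O(M^{-1/4}+\delta+M^3t).
$$
Because $PS=0$ and $PJ=P[SS^T]$, the main terms add up to $v^THv$.

For $G_n$ there is a single sum. Apply Lemma 6 with $y=S\cdot h$, $\beta=2\Gamma t^2$ and $z=t|T_v|$. This gives the lower bound
$$
t^2\big(v^TP_n[W^2J]v+P_n[W^2\chi T_v^2]-O(M^3t)\big),
$$
whose main term is again $t^2v^THv$, with the same error.

Choose $M$, then $\delta$, then $r$, so that the error is at most $\eta$. The probability bound follows from (3) and Step 1. The values of $\lambda$ excluded in Step 1 are covered by enlarging $B$. ∎

### 3.3. The first minimization phase

For $\gamma\in(0,1]$, define the convex set
$$
A_n=\Big\{b\in A:\ \widehat{\mathrm{msq}}_n(b)\le(1+\gamma)\inf_A\widehat{\mathrm{msq}}_n\Big\}.
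$$
It is determined by a convex minimization and does not involve $a$ or $K$.

**Lemma 8.** There is $\gamma_1>0$, depending only on $K$, with the following property. If $\gamma\le\gamma_1$ and $|g|\le\sqrt\gamma/(8K)$, then with probability $1-O((\lambda/\gamma)^{p/2})$ the set $A_n$ is compact, contains $a$, and lies within distance $5\sqrt{K\gamma}$ of $a$.

*Proof.* Work on the event of Theorem 7 for $\eta=1/(2K)$, intersected with $\mathcal E_\delta$ for $\delta=\sqrt\gamma/(8K)$. Then $1/2\le G_n(0)\le2$ and $|\nabla G_n(0)|\le\sqrt\gamma/(4K)$. By (5), for $t\le r$,
$$
G_n(h)-G_n(0)\ge(t^2-\sqrt\gamma\,t)/(4K)\ge-\gamma/16 .
$$

Choose $\gamma_1$ so that $t_0=5\sqrt{K\gamma}\le r$. At $t=t_0$ the middle expression is at least $5\gamma>\gamma G_n(0)$. By convexity, $G_n(h)>(1+\gamma)G_n(0)$ whenever $t\ge t_0$. So $A_n$ is a closed subset of the ball of radius $t_0$. Finally, $(1+\gamma)(G_n(0)-\gamma/16)\ge G_n(0)$, which shows that $a\in A_n$. ∎

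## 4. Minimization methods and their finite-sample properties

Minimization results are assumed to be chosen measurably. Where none exists, they are defined arbitrarily. We keep the assumption $n\ge l$.

Put
$$
\xi_n=P_n[(W^2-1)S],\qquad \zeta_n=P_n[W^2-1].
$$
Then $\mathbb E\xi_n=g$ and $\mathbb E\zeta_n=0$. Direct differentiation gives
$$
\nabla F_n(0)=P_n[W^2S]\,P_n1-P_n[W^2]\,P_nS=\xi_n\,P_n1-\zeta_n\,P_nS.\tag{7}
$$
We also have $W^2-1=D^2+2(PW)D-\epsilon^2$ and $|PW|\le1$. Conditions 1 and 2 therefore imply
$$
P[\rho(W^2-1)^2(l+|S|^2)]\lesssim l\epsilon^2,\qquad \mathbb E|\xi_n-g|^2\lesssim\epsilon^2\lambda,\qquad \mathbb E\zeta_n^2\lesssim\epsilon^2/n.\tag{8}
$$

### 4.1. The new mean square estimator

For $\varsigma\ge0$, call $\hat b\in A_n$ *$\varsigma$-stationary* if
$$
\nabla\widehat{\mathrm{msq2}}_n(\hat b)\cdot(\hat b-b)\le\varsigma|\hat b-b|\qquad\text{for all } b\in A_n .
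$$
Every local minimum point on $A_n$ is $0$-stationary. Every point of $A_n$ at which the gradient has norm at most $\varsigma$ is $\varsigma$-stationary.

**Theorem 9.** Let $b^*$ minimize $\mathrm{var}$ on $A$, and let Condition 1 hold for $a=b^*$. For each $\eta\in(0,1)$ there are $\gamma_0>0$ and $B<\infty$, depending only on $K$ and $\eta$, with the following property.

For $\gamma\le\gamma_0$, with probability at least $1-B(l/(\gamma n))^{p/2}$, a $0$-stationary point exists, and every $\varsigma$-stationary point $\hat b$ satisfies
$$
\frac{|\hat b-b^*|^2}{4K}\le\frac{\mathrm{var}(\hat b)-\mathrm{var}(b^*)}{\mathrm{msq}(b^*)}\le\frac{1+\eta}2\,|\xi_n|_{H^{-1}}^2+\eta\,\zeta_n^2+\frac{B\varsigma^2}{\mathrm{msq}(b^*)^2}.\tag{9}
$$
In the ECM setting, on the same event, $\widehat{\mathrm{msq2}}_n$ attains its minimum on $A$, and (9) holds with $\varsigma=0$ at every such minimum point.

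*Proof.* By (2), $g=0$. Let $\eta_1\le1/(2K)$ be small, and take $r\le\eta_1$ from Theorem 7 applied with $\eta_1$. Choose $\gamma_0\le\gamma_1$ with $5\sqrt{K\gamma_0}\le r$.

Work on the events of Theorem 7 and Lemma 8. These include $\mathcal E_\delta$ for $\delta=\sqrt\gamma/(8K)\le\eta_1$, and their intersection has the required probability. The set $A_n$ is compact, so a $0$-stationary point exists.

Let $\hat b=b^*+h$ be $\varsigma$-stationary, and put $\varsigma'=\varsigma/\mathrm{msq}(b^*)$. Then $t\le r$. Since $b^*\in A_n$, we have $h\cdot\nabla F_n(h)\le\varsigma't$. Now use (4), the bound $t^2\le K|h|_H^2$, and (7):
$$
(1-K\eta_1)|h|_H\le|\nabla F_n(0)|_{H^{-1}}+\sqrt K\varsigma'\le(1+\eta_1)|\xi_n|_{H^{-1}}+\sqrt K\big(\eta_1|\zeta_n|+\varsigma'\big).
$$
By (2), the middle term of (9) equals $\frac12(1+O(\eta_1))|h|_H^2$. Square the last display, using $(x+y)^2\le(1+\eta_1)x^2+(1+\eta_1^{-1})y^2$. For small enough $\eta_1$ this gives both inequalities in (9).

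In the ECM setting, $F_n(h)=n^{-2}\sum_{i,j}\rho_i\rho_jW_i^2e^{h\cdot(X_j-X_i)}$ is convex. By (7), $|\nabla F_n(0)|\le4\delta<r/(2K)$. Hence (4) makes the radial derivative positive on the sphere $t=r$. The minimum is therefore attained, and only inside that sphere, where the preceding argument applies. ∎

Our main theorem follows by taking expectations.

**Theorem 10.** Let $b^*$ minimize $\mathrm{var}$ on $A$, let $\mathrm{var}(b^*)>0$, and let Conditions 1 and 2 hold for $a=b^*$. Then
$$
\kappa:=\frac{P[\rho(W^2-1)^2\,S^TH^{-1}S]}{2l\epsilon^2}
$$
is bounded by a constant depending only on $K$.

For each $\eta>0$ there is $\gamma_0=\gamma_0(K,\eta)>0$, and for each $\gamma\le\gamma_0$ there is $N=N(K,\eta,\gamma)$, such that for $n\ge Nl$ any $0$-stationary point $\hat b$ satisfies
$$
\mathbb E\min\Big\{1,\ \frac{\mathrm{var}(\hat b)}{\mathrm{var}(b^*)}-1\Big\}\le(\kappa+\eta)\,\frac ln .\tag{10}
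$$
In the ECM setting, (10) also holds for the unconstrained minimum points of $\widehat{\mathrm{msq2}}_n$.

*Proof.* The bound on $\kappa$ follows from (8) and $\|H^{-1}\|\le K$. Since $\xi_n$ is an average of centred i.i.d. vectors, $\frac12\mathbb E|\xi_n|^2_{H^{-1}}=\kappa\epsilon^2\lambda$.

Apply Theorem 9 with some $\eta'$ in place of $\eta$, and divide (9) by $\epsilon^2$. On the exceptional event, bound the minimum by one. By (8), the left side of (10) is at most
$$
(1+\eta')\kappa\lambda+O(\eta'/n)+B(\lambda/\gamma)^{p/2}.
$$
Choose $\eta'$ small. Then choose $N$ large, using $p>2$. ∎

**Remark 11.** Suppose that $b^*$ is a zero-variance parameter, or more generally that $W^2=1$ a.s. Then $\xi_n=\zeta_n=0$, and (9) with $\varsigma=0$ gives $\hat b=b^*$. The exceptional probabilities are summable in $n$. Thus, under Condition 1, we recover the a.s. eventual exact recovery of [3], now with a sample size proportional to $l$.

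The quantity $\kappa l\,\mathrm{var}(b^*)$ is the mean of the limit law of $n(\mathrm{var}(\hat b)-\mathrm{var}(b^*))$ found for a fixed problem in [3, Section 8.5].

The choice $\gamma=1/\ln(n/l)$ requires no knowledge of $K$. The proof above gives (10) for this choice as well, with $N=N(K,\eta)$.

### 4.2. The inefficiency constant estimator

**Theorem 12.** Let $b^\circ$ minimize $\mathrm{ic}$ on $A$, and let Conditions 1–3 hold for $a=b^\circ$. There are $\gamma_0>0$ and $B<\infty$, depending only on $K$, with the following property.

Let $n\ge2$, $\gamma\le\gamma_0$ and $\epsilon^2\le\sqrt\gamma/B$, and let $\hat b$ minimize $\widehat{\mathrm{ic}}_n$ on $A_n$. If $\epsilon>0$, then
$$
\mathbb E\min\Big\{1,\ \frac{\mathrm{ic}(\hat b)}{\mathrm{ic}(b^\circ)}-1\Big\}\le B\,\frac ln+B\Big(\frac l{\gamma n}\Big)^{p/2}.
$$
If $\epsilon=0$, then $\mathbb P(\hat b\ne b^\circ)\le B(l/(\gamma n))^{p/2}$.

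*Proof.* Put $\phi=-P[US]$, so that $|\phi|\lesssim1$. By Lemma 5(c), for $t\le r_0$,
$$
\frac{\mathrm{ic}(a+h)}{c(a)\,\mathrm{msq}(a)}=\big(1+\phi\cdot h+O(t^2)\big)\big(\epsilon^2+g\cdot h+O(t^2)\big).
$$
Minimality gives $g=-\epsilon^2\phi$, and hence
$$
\mathrm{ic}(a+h)-\mathrm{ic}(a)\lesssim c(a)\,\mathrm{msq}(a)\,t^2.\tag{11}
$$

For large $B$, Lemma 8 applies. Work on its event, on that of Theorem 7 for $\eta=1/(2K)$, and on $\mathcal E_\delta$ for a small $\delta$ depending only on $K$.

Up to a positive factor, $\widehat{\mathrm{ic}}_n(a+h)$ equals $c_n(h)V_n(h)$, where
$$
c_n(h)=P_n[Ue^{-u_h}],\qquad V_n(h)=F_n(h)-(P_nW)^2 .
$$
The Schwarz inequality gives $V_n(h)\ge0$. Write $\phi_n=-P_n[US]$ and $d_n=\nabla F_n(0)$. Let $B_1\lesssim1$ bound both $|\phi_n|$ and $P_n[U\Gamma]$.

Take $\gamma_0$ small, and let $a+h\in A_n$. From $e^{-x}\ge1-x$, (1) and (5), we obtain
$$
c_n(h)\ge c_n(0)+\phi_n\cdot h-B_1t^2\ge\tfrac14,\qquad V_n(h)\ge V_n(0)+d_n\cdot h+\frac{t^2}{4K}.
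$$
Since $V_n(h)\ge0$, we may first replace $c_n(h)$ by its lower bound and then do the same for $V_n(h)$. With $z_n=c_n(0)d_n+V_n(0)\phi_n$, this gives
$$
c_n(h)V_n(h)\ge c_n(0)V_n(0)+z_n\cdot h+t^2\Big(\frac1{16K}-2B_1\big(V_n(0)+|d_n|\big)\Big).
$$

We have $V_n(0)=P_n[D^2]P_n1-(P_nD)^2$. Together with (7), this shows that $V_n(0)+|d_n|\lesssim\epsilon^2+\delta$. For large $B$ and small $\delta$, the coefficient of $t^2$ is therefore at least $1/(32K)$. As $a\in A_n$, it follows that
$$
|\hat b-a|\le32K|z_n| .
$$

Subtract $g+\epsilon^2\phi=0$ from $z_n$. Using (7), the formula for $V_n(0)$, and the boundedness of the averages on $\mathcal E_\delta$, we get
$$
|z_n|\lesssim|\xi_n-g|+|\zeta_n|+|P_nD^2-\epsilon^2|+|P_nD|+\epsilon^2\big(|c_n(0)-1|+|P_n1-1|+|\phi_n-\phi|\big).
$$
By (8), Condition 2 and Lemma 5(b), the right side has second moment $O(\epsilon^2\lambda)$. In particular it vanishes a.s. if $\epsilon=0$. Both claims now follow from (11) and $\mathrm{ic}(a)=c(a)\,\mathrm{msq}(a)\,\epsilon^2$. ∎

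### 4.3. The classical estimators and the factor four

**Theorem 13.** Consider a sequence of problems with $Z\ge0$, in which Condition 1 holds at a minimum point $a=b^*$ of $\mathrm{var}$, always with the same $K$. The dimension may vary. Suppose that
$$
\nu:=\|W-1\|_4\to0,\qquad \lambda=l/n\to0,
$$
with no relation between the two rates. Let $\mathcal I=PJ$ be the Fisher information, and put $\Delta_n=-\mathcal I^{-1}P_nS$.

With probability tending to one, $\widehat{\mathrm{msq}}_n$ and $\widehat{\mathrm{ce}}_n$ attain their minima on $A$. Their minimum points satisfy, in the Euclidean norm,
$$
\hat b_{\mathrm{msq}}-b^*=\tfrac12\Delta_n+o_p(\sqrt\lambda),\qquad \hat b_{\mathrm{ce}}-b^*=\Delta_n+o_p(\sqrt\lambda)+O_p(\nu^2).
$$
Moreover, eventually $\mathbb P(|\Delta_n|^2\ge c_0\lambda)\ge c_0$, where $c_0>0$ depends only on $K$.

*Proof.* *Step 1: the linear terms.* Since $\|W^2-1\|_2\lesssim\nu$, we have $H=2\mathcal I+O(\nu)$ and $P[WJ]=\mathcal I+O(\nu)$. Thus eventually $\mathcal I\succeq I_l/(3K)$.

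Let $V=W$ or $V=W^2$. The ratio $(V-1)^2/w^2$ is at most one and tends to zero in $P$-probability. The variables $\rho w^2|S|^2/l$ are uniformly integrable, by Condition 1 and Lemma 5(a). Hence $P[\rho(V-1)^2|S|^2]=o(l)$.

From $g=PS=0$ we also get $P[WS]=-\frac12P[(W-1)^2S]=O(\nu^2)$. Therefore
$$
P_n[W^2S]=P_nS+o_p(\sqrt\lambda),\qquad P_n[WS]=P_nS+o_p(\sqrt\lambda)+O(\nu^2).\tag{12}
$$

We have $P|S|^2\gtrsim l$ and $P|S|^4\lesssim l^2$, so Hölder's inequality gives $(P|S|)^2\gtrsim l$. Consequently
$$
\mathbb E|P_nS|^2=P[\rho|S|^2]/n\ge(P|S|)^2/n\gtrsim\lambda .
$$
Also $\mathbb E|P_nS|^p\lesssim\lambda^{p/2}$. The Paley–Zygmund inequality proves the last assertion of the theorem.

*Step 2: cross-entropy.* Minimizing $\widehat{\mathrm{ce}}_n$ amounts to minimizing the convex function $P_n[Wu_h]$. By (1) and (3), for $t\le r_0$ its gradient is
$$
P_n[WS]+(\mathcal I+o_p(1))h+O_p(t^2).
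$$
With probability tending to one, the radial derivative is positive on a small fixed sphere. The minimum points then lie inside this sphere and have norm $O_p(|P_n[WS]|)=o_p(1)$. Set the gradient equal to zero and use (12).

*Step 3: mean square.* Let $g_n=P_n[W^2S]$. By (4) and convexity, with probability tending to one $G_n$ has minimum points $\hat h$, and they satisfy $|\hat h|\le2K|g_n|=O_p(\sqrt\lambda)$. Put
$$
\tilde h=-H^{-1}g_n=\sum_ih_i,\qquad h_i=-n^{-1}H^{-1}(\rho W^2S)_i .
$$
By (12), it suffices to show that $\hat h-\tilde h=o_p(\sqrt\lambda)$.

The function $\psi(h)=W^2(e^{u_h}-1-S\cdot h)$ is convex and nonnegative, and $G_n(h)=G_n(0)+g_n\cdot h+P_n\psi(h)$. Let
$$
Q_n=P_n\psi(\tilde h)-\tfrac12|\tilde h|_H^2 .
$$
From $G_n(\hat h)\le G_n(\tilde h)$ and (5), in which $\eta$ is arbitrary, we get
$$
\tfrac12|\hat h-\tilde h|_H^2\le Q_n+o_p(\lambda).
$$
It remains to prove that $Q_n=o_p(\lambda)$.

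Fix $\eta\le1/4$ and the corresponding $r$ from Theorem 7. Let $\mathcal A$ be the event that (5) holds, $|\tilde h|\le\eta r$, and $\max_i|h_i|\le\eta r$. Lemma 5(b) gives $\mathbb E|\tilde h|^p\lesssim\lambda^{p/2}$ and $n\,\mathbb E|h_1|^p\lesssim\lambda^{p/2}$. Hence $\mathbb P(\mathcal A)\to1$, and by Hölder's inequality $\mathbb E[|\tilde h|_H^2\mathbb 1_{\mathcal A^c}]=o(\lambda)$.

By convexity, on $\mathcal A$,
$$
\psi_i(\tilde h)\le(1-\eta)\,\psi_i\Big(\frac{\tilde h-h_i}{1-\eta}\Big)+\eta\,\psi_i\Big(\frac{h_i}\eta\Big).\tag{13}
$$

Consider the first term. The vector $\tilde h-h_i$ is independent of $\omega_i$, and it has norm at most $2\eta r$ on $\mathcal A$. Lemma 5(c) gives $P\psi(h)=\frac12|h|_H^2+O(t^3)$. The $h_j$ are independent and centred, so $\mathbb E|\tilde h-h_i|_H^2\le\mathbb E|\tilde h|_H^2$. After multiplication by $\rho_i\mathbb 1_{\mathcal A}$, the first term therefore has mean at most $\frac12(1+O(\eta))\,\mathbb E|\tilde h|_H^2$.

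In the second term put $h=h_i/\eta$. Then $t\le r$ and $y=S_i\cdot h\le0$. Since $1\le p-1\le2$, writing $R=R_{h,i}$ we have
$$
e^{y+R}-1-y\le\min\{|y|,y^2\}+Re^R\lesssim t^{p-1}\big(|S_i|^{p-1}+\Xi_i\big).
$$
Also $t\lesssim(\rho W^2|S|)_i/(\eta n)$. By Lemma 5(b), this term, multiplied by $\rho_i\mathbb 1_{\mathcal A}$, has mean $O((\lambda/\eta)^{p-1})=o(\lambda)$.

Averaging (13) over $i$ gives $\mathbb E[Q_n\mathbb 1_{\mathcal A}]\le O(\eta\lambda)+o(\lambda)$. On $\mathcal A$, (5) gives $Q_n\ge-\eta|\tilde h|^2$. Hence $\mathbb E[|Q_n|\mathbb 1_{\mathcal A}]\le O(\eta\lambda)+o(\lambda)$. Since $\eta$ is arbitrary, $Q_n=o_p(\lambda)$. ∎

Suppose in addition that $\nu^4=o(\lambda)$. By (2), the excess variances of the cross-entropy and the classical mean square methods are then, respectively,
$$
\mathrm{msq}(b^*)\big(|\Delta_n|_{\mathcal I}^2+o_p(\lambda)\big)\qquad\text{and}\qquad\tfrac14\,\mathrm{msq}(b^*)\big(|\Delta_n|_{\mathcal I}^2+o_p(\lambda)\big).
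$$
Their relative errors are thus of order $l/(n\epsilon^2)$, compared with $l/n$ in Theorem 10.

## 5. An analytical example and a lower bound for all methods

Under $\mathbb Q_1$, let $X$ be uniform on $\{-1,1\}^l$, and let $Y$ be an independent standard normal variable. Consider the ECM given by $X$, so that $A=\mathbb R^l$ and $L(b)=e^{-b\cdot X}\prod_j\cosh b_j$. For $\sigma\in(0,1]$, put $s=\sigma/(2\sqrt l)$ and
$$
Z=\exp(\vartheta\cdot X+\sigma Y),\qquad\vartheta\in\Theta=[-s,s]^l .
$$
Then $\alpha=e^{\sigma^2/2}\prod_j\cosh\vartheta_j$, and
$$
\mathrm{msq}(b)=e^{2\sigma^2}\prod_j\cosh b_j\cosh(2\vartheta_j-b_j)=e^{2\sigma^2}\prod_j\big(\cosh^2\vartheta_j+\sinh^2(b_j-\vartheta_j)\big).\tag{14}
$$
Thus $b^*=\vartheta$, and at this point $\epsilon^2=1-e^{-\sigma^2}$.

A *method with $n$ samples* chooses points $x_1,\dots,x_n\in\{-1,1\}^l$ one at a time. It may use its earlier observations and independent randomization. At $x_i$ it observes $\exp(\vartheta\cdot x_i+\sigma Y_i)$, where the $Y_i$ are independent standard normal variables which it does not see. It then returns $\hat b$. It may know $\sigma$, but not $\vartheta$.

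This class contains every single- or multi-stage procedure which samples from the family and uses the values of $Z$ and of the likelihood ratios. Let $\mathcal R(\hat b,\vartheta)$ denote the left side of (10).

**Theorem 14.**

(a) For all $l$, $n$ and $\sigma\in(0,1]$, every method with $n$ samples satisfies
$$
\sup_{\vartheta\in\Theta}\mathcal R(\hat b,\vartheta)\ge\frac l{n+4\pi^2l}.
$$

(b) For each $\eta>0$ there are $\sigma_0>0$ and $N$, depending only on $\eta$, with the following property. If $\sigma\le\sigma_0$ and $n\ge Nl$, then unconstrained minimization of $\widehat{\mathrm{msq2}}_n$ with $\mathbb Q'=\mathbb Q_1$ gives
$$
\sup_{\vartheta\in\Theta}\mathcal R(\hat b,\vartheta)\le(1+\eta)\,\frac ln .
$$

*Proof.* (a) For $0<x\le1$ we have $1-e^{-x}\le x/(1+x/2)$ and $e^{x/4}\le1+x/2$. Since $\cosh^2s\le e^{\sigma^2/4}$, it follows that $\epsilon^2\cosh^2s\le\sigma^2$. By (14),
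$$
\frac{\mathrm{var}(b)}{\mathrm{var}(b^*)}-1\ge\frac{|b-\vartheta|^2}{\epsilon^2\cosh^2s}\ge\frac{|b-\vartheta|^2}{\sigma^2}.
$$
Let $\bar b$ be the projection of $\hat b$ onto $\Theta$. As $\Theta$ has diameter $\sigma$, we obtain
$$
\mathcal R(\hat b,\vartheta)\ge\mathbb E|\bar b-\vartheta|^2/\sigma^2 .
$$

We now use the van Trees argument [8]. Give the coordinates of $\vartheta$ independent prior densities $\varphi(x)=s^{-1}\cos^2(\pi x/(2s))$ on $[-s,s]$. The logarithmic derivative in $\vartheta_j$ of the joint density of $\vartheta$ and the data is
$$
\Sigma_j=\frac{\varphi'(\vartheta_j)}{\varphi(\vartheta_j)}+\frac1\sigma\sum_ix_{ij}Y_i .
$$
Its terms are orthogonal, because $Y_i$ is independent of $\vartheta$, of $x_i$ and of the past. Hence
$$
\mathbb E\Sigma_j^2=\frac{\pi^2}{s^2}+\frac n{\sigma^2}=\frac{n+4\pi^2l}{\sigma^2}.
$$
Since $\varphi(\pm s)=0$, integration by parts gives $\mathbb E[(\bar b_j-\vartheta_j)\Sigma_j]=1$. By the Schwarz inequality, $\mathbb E(\bar b_j-\vartheta_j)^2\ge\sigma^2/(n+4\pi^2l)$. Sum over $j$.

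(b) At $a=\vartheta$ we have
$$
W=e^{\sigma Y-\sigma^2},\qquad S_j=\tanh\vartheta_j-X_j,\qquad J=\mathrm{diag}(\cosh^{-2}\vartheta_j),\qquad\rho=\frac{e^{\vartheta\cdot X}}{\prod_j\cosh\vartheta_j}.
$$
Under $P$, the variable $W$ is independent of $X$. Hence $H=2J\succeq I_l$. We can take $\Gamma=1$. For $k\ge1$,
$$
P\rho^k\le e^{(k+1)^2|\vartheta|^2/2}\le e^{(k+1)^2\sigma^2/8}.
$$
Also $|S|^2\le4l$, and $P[D^2+D^4]$ is at most an absolute constant times $\sigma^2\le2\epsilon^2$. So Conditions 1 and 2 hold with an absolute constant $K$.

Finally, $P(W^2-1)^2=e^{4\sigma^2}-1$, so that
$$
\kappa\le\frac{e^{4\sigma^2}-1}{4(1-e^{-\sigma^2})}\,(1+s)^2\cosh^2s\;e^{\sigma^2/2}.
$$
The right side tends to one as $\sigma\to0$, uniformly in $l$. Apply Theorem 10. ∎

In this family the minimax relative error is therefore $(1+o(1))\,l/n$ whenever $\sigma\to0$ and $l/n\to0$, at any relative speed. A single stage of minimization of the new estimator attains it.

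## 6. Conclusions and further ideas

The advantage of the new estimators does not depend on the existence of a zero-variance parameter. Under the conditions above, they come within a given relative error of the optimum using a number of samples proportional to $l$, however small the optimal variance is. Near zero variance the classical methods have relative errors larger by a factor of order $\epsilon^{-2}$, and the factor four between them persists.

The results have some limits. The constant $K$ reflects the distance from the sampling distribution to the optimal one. For a distant starting point, preliminary stages are therefore needed. Our theorems apply conditionally to any stage whose sampling distribution satisfies the conditions. The loss in (10) is truncated because the conditions allow an infinite variance on the exceptional event.

Theorem 12 requires a small relative variance and a global minimum on $A_n$, and its constant is not sharp. It would be interesting to extend it to all stationary points, and to find the minimax constant when the relative variance is not small.

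## References

[1] C. Aeckerle-Willems, I. Klebanov, S. Weissmann. Error bounds for importance sampling with estimated proposal distributions. arXiv:2605.19989, 2026.

[2] L. Badouraly Kassim, J. Lelong, I. Loumrhari. Importance sampling for jump processes and applications to finance. arXiv:1307.2218, 2013.

[3] T. Badowski. Adaptive importance sampling via minimization of estimators of cross-entropy, mean square, and inefficiency constant. arXiv:1505.06448, 2015.

[4] D. Belomestny, L. Iosipoi, Q. Paris, N. Zhivotovskiy. Empirical variance minimization with applications in variance reduction and optimal control. *Bernoulli* 28, 2022.

[5] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] J. C. C. Chan, P. W. Glynn, D. P. Kroese. A comparison of cross-entropy and variance minimization strategies. *J. Appl. Probab.* 48A, 2011.

[7] Y.-C. Chen, Y. Choe. Importance sampling and its optimality for stochastic simulation models. *Electron. J. Stat.* 13, 2019.

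[8] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[9] B. Jourdain, J. Lelong. Robust adaptive importance sampling for normal random vectors. *Ann. Appl. Probab.* 19, 2009.

[10] K. Kim, Y. Ma, J. R. Gardner. Linear convergence of black-box variational inference: should we stick the landing? *AISTATS*, 2024.

[11] C. Kollman, K. Baggerly, D. Cox, R. Picard. Adaptive importance sampling on discrete Markov chains. *Ann. Appl. Probab.* 9, 1999.

[12] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] P.-L. Loh, M. J. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* 16, 2015.

[14] S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46, 2018.

[15] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50, 2022.

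[16] N. Nüsken, L. Richter. Solving high-dimensional Hamilton–Jacobi–Bellman PDEs using neural networks: perspectives from the theory of controlled diffusions and measures on path space. *Partial Differ. Equ. Appl.* 2, 2021.

[17] D. M. Ostrovskii, F. Bach. Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Stat.* 15, 2021.

[18] J.-F. Richard, W. Zhang. Efficient high-dimensional importance sampling. *J. Econometrics* 141, 2007.

[19] R. Y. Rubinstein. Optimization of computer simulation models with rare events. *European J. Oper. Res.* 99, 1997.

[20] R. Y. Rubinstein, D. P. Kroese. *The Cross-Entropy Method*. Springer, 2004.

[21] E. K. Ryu, S. P. Boyd. Adaptive importance sampling via stochastic convex programming. arXiv:1412.4845, 2014.

[22] T. Salimans, D. A. Knowles. Fixed-form variational posterior approximation through stochastic linear regression. *Bayesian Anal.* 8, 2013.

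[23] S. Mendelson. Learning without concentration. *J. ACM* 62, 2015.
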